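# The Blind Masked Matrix Separation Problem: Exact Recovery Without the Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** In masked matrix separation one observes $M_0=L_0+HS_0$, where $L_0$ has low rank, $S_0$ is sparse, and the mask $H$ is given. We show that, with enough columns, the mask is not needed. A polynomial time algorithm that sees only $M_0$ and the number $p$ of rows of $S_0$ recovers a random $S_0$ exactly, up to the order and scaling of its rows. A constant fraction of the entries may be nonzero, a low rank part with random row space may have rank of order $p/\log p$, and order $p^2\log p$ columns then suffice. The singular values of $H$ and $L_0$ are arbitrary. Fixed row spaces are covered under an incoherence condition, which we prove is optimal up to a constant factor.

## 1 Introduction

Robust principal component analysis splits a matrix into a low rank part and a sparse part [4, 5]. Chen and Wang [7] study a masked version, in which the data are
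$$M_0=L_0+HS_0. \tag{1}$$
Here $L_0\in\mathbb R^{m\times n}$ has rank $r$, $S_0\in\mathbb R^{p\times n}$ is sparse, and the mask $H\in\mathbb R^{m\times p}$ is known. For invertible $H$, they point out that one may remove the mask first and solve
$$\min_{S,Y}\ \gamma\|S\|_1+\|Y\|_*\quad\text{subject to } S+Y=H^{-1}M_0. \tag{2}$$

We ask what can be recovered when $H$ is not known at all. Two ambiguities appear at once. First, the rows of $S_0$ can be permuted and multiplied by nonzero scalars, with the inverse operation absorbed into $H$. We call two matrices related in this way *equivalent*. Second, if the columns of $U$ span the range of $L_0$, then $M_0$ and $S_0$ are unchanged by
$$(L_0,H)\mapsto(L_0-UBS_0,\ H+UB),\qquad B\in\mathbb R^{r\times p}. \tag{3}$$

We show that nothing else is lost. The constraint in (2) is linear in $H^{-1}$, so that matrix can be made a variable. We first find the sign pattern $\Theta$ of $S_0$ from fourth moments of the data, and then solve
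$$\min_{S,Y,G}\ \|Y\|_*\quad\text{subject to }\ S+Y=GM_0,\quad \operatorname{supp}S\subset\operatorname{supp}\Theta,\quad \langle S[i,:],\Theta[i,:]\rangle=1\ \text{ for all } i. \tag{4}$$
For a matrix with sign pattern $\Theta$, the last constraint says that each row has unit $\ell_1$ norm. The mask does not have to be square or invertible.

### 1.1 Applications

In both applications proposed in [7], the mask is usually uncertain. For electrodermal activity it is a response kernel whose time constants vary between subjects. For surveillance video it is the blur of the camera. Using a wrong mask $H'$ leaves an error $(H-H')S_0$, which in general is neither sparse nor of low rank.

The object of interest in both cases is $S_0$, which (3) does not affect. Our model gives the entries of $S_0$ random signs. It is therefore an idealization of these problems and does not cover nonnegative events.

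### 1.2 Related Work and Contributions

Guarantees for (1) with a known mask are given by Mardani, Mateos and Giannakis [12], by Rambhatla, Li and Haupt [14], and in [6, 7]. For a Gaussian mask with $m=n=p$, the bound in [7] allows about $n^{3/2}/r$ nonzero entries. For $H=I$, Candès, Li, Ma and Wright [4] allow a constant fraction of nonzero entries at nearly linear rank.

With $H$ unknown and $L_0=0$, the problem is dictionary learning. For invertible $H$, Spielman, Wang and Wright [16] obtain exact recovery at density $O(1/\sqrt p)$, and Sun, Qu and Wright [17] reach constant density. Convolution masks are treated in [10, 13]. These methods look for the rows of $S_0$ inside the row space of $M_0$. Once $L_0\ne0$, that space need not contain any row of $S_0$.

The tensor methods of [3, 11, 15] tolerate some model error but return approximations. The closest result with an additive term is by Arora, Ge, Moitra and Sachdeva [2], who approximate an invertible mixing matrix under Gaussian noise of unknown covariance. It does not recover the sources exactly, and it does not apply to a fixed $L_0$.

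To our knowledge, Theorem 2.9 is the first exact recovery guarantee for (1) with an unknown mask. When the row space of $L_0$ is random, it reaches constant density and nearly linear rank, as in unmasked robust PCA, at the cost of more columns. Section 3 shows that the hypothesis on a fixed row space is optimal up to a constant factor. At constant density, the same is true of the hypothesis on the mask.

Several ingredients come from earlier work. The row space viewpoint and the linear normalization are from [16], and an approximate stage followed by an exact convex stage is the plan of [17]. We use the decomposition algorithm of Ma, Shi and Steurer [11] and the cubic iteration of [9, 1]. The new parts are program (4), the nuclear norm inequality that makes it exact (Lemma 2.5), and the entrywise analysis of the iteration in the presence of $L_0$ (Proposition 2.8).

## 2 Main Results

### 2.1 Notations and Preliminaries

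We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, $A^\dagger$ for the pseudoinverse, and $A_i=A[i,:]$ for the $i$th row. For vectors, $\|x\|$ is the Euclidean norm. The space of matrices supported within the support of $A$ is $\Omega(A)$. If $A=U_A\Sigma_AV_A^T$ is a reduced SVD, we call $U_AV_A^T$ the *polar factor* of $A$.

For a subspace $W$, let $P_W$ be the orthogonal projection onto it, and let $\beta(W)=\max_i\|P_We_i\|$. Let $L_0=U\Sigma V^T$ be a reduced SVD. We also write $U$ and $V$ for the ranges of these two matrices. Define
$$K=\{x\in\mathbb R^p: Hx\in U\},\qquad R=\operatorname{Ran}(M_0^T),\qquad F=\operatorname{Ran}(S_0^T)+V.$$
Thus $K$ consists of the vectors that the mask either annihilates or sends into the range of $L_0$. Every $a\in K^\perp$ has the form $H^Tg$ with $g\perp U$, and then $g^TM_0=a^TS_0$. Hence
$$S_0^TK^\perp\subset R\subset F. \tag{5}$$

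Throughout, $c>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c$ and may change from line to line. *With high probability* means with probability at least $1-C/n$.

**Assumption 2.1.** The matrices $H,U,\Sigma$ are fixed. The entries of $S_0$ are independent copies of $\delta\xi$, where $\delta$ is Bernoulli$(\rho)$ and $\xi$ is an independent symmetric variable with $\mathbb E\xi^2=1$ and $1/2\le|\xi|\le2$. The dimensions satisfy
$$\rho\le c,\qquad \log^2n\le p,\qquad (p+r)^2\log n\le c\rho n, \tag{6}$$
the mask satisfies
$$\beta(K)^2\le c/\log n, \tag{7}$$
and one of the following holds.

- **(V1)** $V$ is fixed and $\rho n\,\beta(V)^2\le c$.
- **(V2)** $V$ is uniformly random and independent of $S_0$.

Case (V2) is the right-side random orthogonal model of [7]. Case (V1) forces $r\le c/\rho$.

Put $t=\rho n$ and $q=p+r$. In case (V1), let $N=V^T$. In case (V2), write $V^T=(NN^T)^{-1/2}N$, where $N\in\mathbb R^{r\times n}$ has independent $\mathcal N(0,1/n)$ entries. Let $s_j$ and $v_j$ be the columns of $S_0$ and $N$, and set
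$$Z=\begin{bmatrix}S_0/\sqrt t\\ N\end{bmatrix}\in\mathbb R^{q\times n}.$$
The row space of $Z$ is $F$. Its columns $z_j$ are independent, and $\mathbb E ZZ^T=I$. The next lemma is proved in the Appendix.

**Lemma 2.2.** *Suppose Assumption 2.1 holds.*

*(a) Let $x_j\in\mathbb R^q$ depend only on the support of $s_j$, with $\|x_j\|\le2$. Put $X_j=\langle x_j,z_j\rangle$ and $\sigma^2=\sum_j\mathbb EX_j^2$. Then*
$$\Pr\Big(|X_j|>C\sqrt{\tfrac{\log n}{t}}\Big)\le n^{-10},\qquad \sum_j\mathbb EX_j^{2k}\le k!\,(C/t)^{k-1}\sigma^2\quad(k\ge2).$$
*For each $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_jX_j^2-\sigma^2\Big|\le C\big(\sigma\sqrt{u/t}+u/t\big).$$

*(b) Let $\eta=C\sqrt{q/t}$. Then $\Pr(\|z_j\|>\eta)\le n^{-10}$ for each $j$, and $\|ZZ^T-I\|\le\eta$ with high probability.*

We also use the matrix Chernoff and Bernstein inequalities [18]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, and let $\mu=\|\mathbb EX\|$. Then
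$$\Pr(\|X\|\ge u)\le d\,(e\mu/u)^{u/\ell}\qquad(u\ge\mu), \tag{8}$$
$$\Pr\big(\|X-\mathbb EX\|>C(\sqrt{\mu\ell u}+\ell u)\big)\le2de^{-u}\qquad(u>0). \tag{9}$$

### 2.2 Separable Conditions Given the Signs

In this subsection $\Theta=\operatorname{sign}(S_0)$. For fixed $S$, the smallest value of $\|Y\|_*$ in (4) is $\|SP_{R^\perp}\|_*$. By (5), the columns of $S_0P_{R^\perp}$ lie in $K$, so this matrix has low rank. Its singular vectors depend on $S_0$, however, and the usual certificate constructions need them to be independent of the support. We use two inequalities that do not involve these singular vectors.

**Definition 2.3.** Let $\Omega^\circ=\{A\in\Omega(S_0):\langle A_i,(S_0)_i\rangle=0\text{ for all }i\}$. Let $\nu_1,\nu_2\in[0,\infty]$ be the smallest constants such that all $A\in\Omega^\circ$ satisfy
$$\|AP_F\|_*\le\nu_1\|P_{K^\perp}A\|_*,\qquad \sum_i|\langle A_i,\Theta_i\rangle|\le\nu_2\|P_{K^\perp}A\|_*.$$

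The following criterion is deterministic. Its proof adapts the subgradient argument of [5, 7].

**Proposition 2.4.** *Suppose $S_0$ has no zero row. Let*
$$D=\operatorname{diag}\big(1/\|(S_0)_i\|_1\big),\qquad \kappa=\|D\|\|D^{-1}\|,\qquad \alpha=\max_i\|(DS_0)_i\|.$$
*If $A\mapsto P_{K^\perp}A$ is injective on $\Omega(S_0)$ and*
$$\kappa\big(2\nu_1+\kappa\alpha\beta(K)\nu_2\big)<1, \tag{10}$$
*then (4) has a minimizer, and every minimizer has $S=DS_0$.*

*Proof.* The matrix $DS_0$ is feasible. Any feasible $S$ can be written as
$$S=D\big((I+\Lambda)S_0+A\big),$$
with $A\in\Omega^\circ$ and $\Lambda$ diagonal. The normalization in (4) gives $\Lambda_{ii}=-D_{ii}\langle A_i,\Theta_i\rangle$. Put $a=\|P_{K^\perp}A\|_*$.

Let $K'=DK$. For $x\in K$ we have $|(Dx)_i|\le\|D\|\beta(K)\|x\|\le\kappa\beta(K)\|Dx\|$, so $\beta(K')\le\kappa\beta(K)$.

By (5), the matrix $Y_0=DS_0P_{R^\perp}$ has columns in $K'$ and rows in $F\cap R^\perp$. Let $Q$ be its polar factor, and let $W$ be the polar factor of $P_{K'^\perp}DAP_{F^\perp}$. These two matrices have orthogonal column spaces and orthogonal row spaces, so $\|Q+W\|\le1$. Both have rows in $R^\perp$, and the rows of $W$ are orthogonal to those of $S_0$. Therefore
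$$\|SP_{R^\perp}\|_*\ge\langle Q+W,S\rangle=\|Y_0\|_*+\langle Q,\Lambda DS_0\rangle+\langle Q,DA\rangle+\|P_{K'^\perp}DAP_{F^\perp}\|_*.$$

The rows of $Q$ lie in $F$ and have norm at most $\beta(K')$. Hence
$$|\langle Q,\Lambda DS_0\rangle|\le\|D\|\,\kappa\alpha\beta(K)\nu_2\,a,\qquad |\langle Q,DA\rangle|\le\|DAP_F\|_*\le\|D\|\nu_1a.$$
Since $D^{-1}K'=K$, we have $P_{K^\perp}A=P_{K^\perp}D^{-1}P_{K'^\perp}DA$. This gives
$$\|P_{K'^\perp}DAP_{F^\perp}\|_*\ge\|P_{K'^\perp}DA\|_*-\|DAP_F\|_*\ge\|D\|(\kappa^{-1}-\nu_1)\,a.$$
Combining the three bounds,
$$\|SP_{R^\perp}\|_*-\|Y_0\|_*\ge\|D\|\big(\kappa^{-1}-2\nu_1-\kappa\alpha\beta(K)\nu_2\big)\,a.$$
By (10), the right side is positive unless $a=0$. In that case $A=0$ by injectivity, and then $\Lambda=0$. ∎

**Lemma 2.5.** *Under Assumption 2.1, with high probability, $A\mapsto P_{K^\perp}A$ is injective on $\Omega(S_0)$, and*
$$\nu_1\le C\sqrt c,\qquad \nu_2\le C\sqrt t.$$

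*Proof.* **One column at a time.** Let $P_j$ be the coordinate projection onto the support of $s_j$. The matrix $P_KP_jP_K$ is a sum of $p$ independent positive semidefinite terms of norm at most $\beta(K)^2$, and its mean is $\rho P_K$. Since $10c\ge e^2\rho$, (7) and (8) give
$$\|P_jP_KP_j\|=\|P_KP_jP_K\|\le10c \tag{11}$$
except with probability $pn^{-10}$. So (11) holds for all $j$ with high probability.

Define $\Gamma_j=P_j(I-P_jP_KP_j)^{-1}P_j$ if (11) holds for $j$, and $\Gamma_j=P_j$ otherwise. This is the inverse Gram matrix in the least squares certificate of Fuchs [8]. It depends only on $P_j$, it is symmetric, and
$$\|(\Gamma_j-P_j)x\|\le20c\|P_jx\|,\qquad\|\Gamma_jx\|\le2\|P_jx\|. \tag{12}$$
Under (11), $\Gamma_jP_{K^\perp}a=a$ whenever $a=P_ja$. This proves injectivity. It also shows that, for $A\in\Omega(S_0)$ and $\Phi\in\mathbb R^{p\times q}$,
$$|\langle A,\Phi Z\rangle|\le\|P_{K^\perp}A\|_*\cdot\big\|[\,\Gamma_1\Phi z_1,\dots,\Gamma_n\Phi z_n\,]\big\|. \tag{13}$$

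**A uniform bound.** Fix $x\in\mathbb R^p$ with $\|x\|\le1$. Fix $\Phi=[\Phi_1,\Phi_2]$ with $\|\Phi\|\le1$, where the $p\times p$ block $\Phi_1$ has zero diagonal. We apply Lemma 2.2(a) with $x_j=\Phi^T\Gamma_jx$. The supports are identically distributed and $\sum_j\mathbb Ev_jv_j^T=I$, so
$$\sigma^2=\rho^{-1}\mathbb E\|P_1\Phi_1^T\Gamma_1x\|^2+\mathbb E\|\Phi_2^T\Gamma_1x\|^2.$$
Because $\Phi_1$ has zero diagonal, the $l$th coordinate of $\Phi_1^TP_1x$ is independent of $(P_1)_{ll}$. Thus
$$\mathbb E\|P_1\Phi_1^TP_1x\|^2=\rho\,\mathbb E\|\Phi_1^TP_1x\|^2\le\rho^2.$$
Together with (12), this gives $\sigma^2\le2\rho+2(20c)^2+4\rho\le Cc$.

Take $u=6pq$, so that $u/t\le6c$. Then $\sum_jX_j^2\le Cc$ except with probability $2e^{-6pq}$. The vector $(X_j)$ is bilinear in $(x,\Phi)$. The two unit balls have $1/4$-nets of sizes at most $9^p$ and $9^{pq}$, and passing from the nets to the balls costs a factor $2$. A union bound and (13) now give, with high probability,
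$$|\langle A,\Phi Z\rangle|\le C\sqrt c\,\|\Phi\|\,\|P_{K^\perp}A\|_* \tag{14}$$
for all $A\in\Omega(S_0)$ and all $\Phi$ with zero diagonal.

**The two constants.** Let $A\in\Omega^\circ$. The polar factor of $AP_F$ has the form $\Phi Z$, with $\|\Phi\|\le2$ by Lemma 2.2(b), and $\|AP_F\|_*=\langle A,\Phi Z\rangle$. The diagonal of $\Phi$ contributes nothing to this inner product, since $A_i\perp(S_0)_i$. Deleting the diagonal at most doubles $\|\Phi\|$, so (14) gives $\nu_1\le C\sqrt c$.

For $\nu_2$, note that $\Theta$ follows the same model as $S_0$, with $\xi=\pm1$ and the same support. Repeat the uniform bound with $\Theta$ in place of $S_0$, and with $\Phi=[\Lambda,0]$ for diagonal $\Lambda$ of norm at most $1$. Now $\sigma^2=\rho^{-1}\mathbb E\|\Lambda\Gamma_1x\|^2\le4$, and we obtain
$$|\langle A,\Lambda\Theta\rangle|\le C\sqrt t\,\|P_{K^\perp}A\|_*.$$
Maximizing over $\Lambda$ finishes the proof. ∎

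### 2.3 Finding the Signs

We use the following special case of [11, Theorem 5.2]; see also Theorem 1.8 there.

**Theorem 2.6** (Ma, Shi and Steurer). *There are an absolute constant $\varepsilon_0>0$ and a randomized polynomial time algorithm with the following property. The input is a number $p$ and a system $\mathcal A$ of polynomial constraints of degree at most $4$ in $u\in\mathbb R^n$, including $\|u\|^2=1$. Suppose that orthonormal vectors $u_1,\dots,u_p$ satisfy $\mathcal A$, and that $\mathcal A$ implies $\sum_i\langle u_i,u\rangle^4\ge1-\varepsilon_0$ by a degree $4$ sum of squares proof. Then, with probability at least $0.99$, the algorithm returns $p$ unit vectors which, up to order and sign, are within distance $0.1$ of $u_1,\dots,u_p$.*

Let $\varepsilon=\varepsilon_0/4$. The following procedure uses only $p$ and the row space $R$ of the data.

1. By semidefinite programming, find the least $\theta$ such that $\theta\|u\|^4-\|P_Ru\|_4^4$ is a sum of squares. Apply Theorem 2.6 to
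$$\mathcal A=\{\|u\|^2=1,\ \ \|P_Ru\|_4^4\ge(1-2\varepsilon)\theta\}.$$
2. Replace each returned vector $b$ by $P_Rb$. Then repeat $b\leftarrow P_R(b^3)/\|P_R(b^3)\|$ a total of $\lceil\log_2n\rceil$ times, where the cube is taken entrywise.
3. For each $b$, keep the signs of the entries with $|b_j|>\|b\|_\infty/8$ and set the other entries to zero. These $p$ vectors are the rows of $\Theta$.

For a quartic form $g$, let $\|g\|_\diamond$ be the least spectral norm of a symmetric matrix $\mathcal E$ with $g(x)=(x\otimes x)^T\mathcal E(x\otimes x)$. If $\|g\|_\diamond\le\lambda$, the definition gives three facts:

- The forms $\lambda\|x\|^4\pm g(x)$ are sums of squares.
- On the unit ball, $\nabla g$ is bounded by $4\lambda$ and is $12\lambda$-Lipschitz.
- For every linear map $T$, $\|g\circ T\|_\diamond\le\lambda\|T\|^4$.

Let $\tau=\mathbb E\xi^4\in[1,4]$. For $x\in\mathbb R^q$, define
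$$f(x)=\frac t\tau\|Z^Tx\|_4^4,\qquad \bar f=\mathbb Ef,\qquad f_0(x)=\sum_{i\le p}x_i^4.$$
The next lemma is also proved in the Appendix.

**Lemma 2.7.** *Suppose Assumption 2.1 holds.*

*(a) We have $\|\bar f-f_0\|_\diamond\le Cc$, and $\nabla\bar f(e_i)=4e_i$ for $i\le p$.*

*(b) With high probability, $\|f-f_0\|_\diamond\le C\sqrt c$.*

*(c) For each fixed unit vector $x$, we have $\|\nabla f(x)-\nabla\bar f(x)\|\le C\sqrt{c/q}$ with probability at least $1-Cn^{-2}$.*

**Proposition 2.8.** *Under Assumption 2.1, the following holds with high probability over the data. Steps 1–3 return the rows of $\operatorname{sign}(S_0)$, up to order and sign, with probability at least $0.99$.*

*Proof.* We work on the events of Lemma 2.2(b) and Lemma 2.7(b).

**Coordinates.** Let $\Xi=\operatorname{diag}(I_p,(NN^T)^{-1/2})$. Then
$$M_0=[\sqrt tH,\ U\Sigma]\,\Xi Z,\qquad \|\Xi-I\|\le C\eta.$$
Let the columns of $O$ be an orthonormal basis of the row space of $[\sqrt tH,\ U\Sigma]$, and put $\Pi=OO^T$. This projection is not random. Its range contains $K^\perp\times\{0\}$, so
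$$\|\Pi e_i-e_i\|\le\beta(K)\qquad(i\le p). \tag{15}$$
Since $R=\operatorname{Ran}(Z^T\Xi O)$, we have
$$P_R=Z^T\hat\Pi Z,\qquad\hat\Pi=\Xi O\,(O^T\Xi ZZ^T\Xi O)^{-1}O^T\Xi,\qquad\|\hat\Pi-\Pi\|\le C\eta. \tag{16}$$
No bound on the singular values of $H$ or $L_0$ is needed for these estimates.

**Step 1 finds starting points.** The vectors $u_i=Z^T(ZZ^T)^{-1/2}e_i$, for $i\le p$, are orthonormal. Let $T=\hat\Pi Z$, $g_i=T^Te_i$ and $d_i=g_i-u_i$. By (15) and (16),
$$\|T\|\le1+C\eta,\qquad\|d_i\|\le C\sqrt c,\qquad\|Tu_i-e_i\|\le C\sqrt c. \tag{17}$$

We have $\frac t\tau\|P_Ru\|_4^4=f(Tu)$. By Lemma 2.7(b), this form is within $C\sqrt c$ of $f_0(Tu)=\sum_i\langle g_i,u\rangle^4$ in the norm $\|\cdot\|_\diamond$. To replace $g_i$ by $u_i$, write
$$g_i\otimes g_i-u_i\otimes u_i=d_i\otimes g_i+u_i\otimes d_i.$$
The first terms satisfy
$$\sum_id_id_i^T\otimes g_ig_i^T\preceq\max_i\|d_i\|^2\,I\otimes\sum_ig_ig_i^T\preceq Cc\,I,$$
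and the second terms satisfy the same bound. So the matrices with columns $g_i\otimes g_i$ and $u_i\otimes u_i$ differ by at most $C\sqrt c$ in spectral norm. The latter matrix has norm $1$. For small $c$, it follows that
$$\Big\|\frac t\tau\|P_Ru\|_4^4-\sum_i\langle u_i,u\rangle^4\Big\|_\diamond\le C\sqrt c\le\varepsilon. \tag{18}$$

Inequality (18) gives $t\theta/\tau\le1+\varepsilon$. Evaluating it at $u_i$ gives $\frac t\tau\|P_Ru_i\|_4^4\ge1-\varepsilon$. Hence $t\theta/\tau\ge1-\varepsilon$, and every $u_i$ satisfies $\mathcal A$. Moreover, (18) supplies a degree $4$ sum of squares proof from $\mathcal A$ that
$$\sum_i\langle u_i,u\rangle^4\ge(1-2\varepsilon)(1-\varepsilon)-\varepsilon\ge1-\varepsilon_0.$$

So Theorem 2.6 applies. Let $b$ be an output within $0.1$ of $u_i$, after a change of sign if needed. Then $P_Rb=Z^T(Tb)$. By (17), the vector $Tb/\|Tb\|$ lies in the cap
$$\mathcal C=\{x:\|x\|=1,\ \|x-e_i\|\le0.11\}.$$

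**Step 2 is a contraction.** If $b$ is a positive multiple of $Z^Tx$, then by (16) the vector $P_R(b^3)$ is a positive multiple of $Z^T\hat\Pi\nabla f(x)$. In terms of $x$, Step 2 therefore iterates the first of the two maps
$$\Psi(x)=\frac{\hat\Pi\nabla f(x)}{\|\hat\Pi\nabla f(x)\|},\qquad\bar\Psi(x)=\frac{\Pi\nabla\bar f(x)}{\|\Pi\nabla\bar f(x)\|}.$$

For $x,x'\in\mathcal C$,
$$|x_i-x_i'|=\big|\big\langle e_i-\tfrac12(x+x'),\,x-x'\big\rangle\big|\le0.11\|x-x'\|,$$
and all other coordinates of $x$ and $x'$ are at most $0.11$ in absolute value. So the map $\frac14\nabla f_0(x)=(x_1^3,\dots,x_p^3,0)$ is $0.34$-Lipschitz on $\mathcal C$ and stays within $0.04$ of $e_i$.

By Lemma 2.7, (15) and (16), both $\frac14\hat\Pi\nabla f$ and $\frac14\Pi\nabla\bar f$ are then $0.4$-Lipschitz on $\mathcal C$ and stay within $0.05$ of $e_i$. Normalization is $(1/0.95)$-Lipschitz on vectors of norm at least $0.95$. Thus $\Psi$ and $\bar\Psi$ map $\mathcal C$ into itself and are $\frac12$-Lipschitz.

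Let $\hat x$ and $\bar x$ be their fixed points. The point $\bar x$ is not random. Lemma 2.7(a) and (15) give
$$\|\bar x-e_i\|\le2\|\bar\Psi(e_i)-e_i\|\le4\beta(K).$$
Lemma 2.7(c) at $\bar x$, together with (16), gives
$$\|\hat x-\bar x\|\le2\|\Psi(\bar x)-\bar\Psi(\bar x)\|\le C\sqrt{c/q}.$$
The final iterate $x$ is within $1/n$ of $\hat x$, so $\|x-\bar x\|\le C\sqrt{c/q}$ as well.

**Step 3 reads every sign.** For each $j$,
$$\sqrt t\,\langle x,z_j\rangle-(S_0)_{ij}=\sqrt t\,\langle x-\bar x,z_j\rangle+\sqrt t\,\langle\bar x-e_i,z_j\rangle.$$
The first term has absolute value at most $C\sqrt c$, because $\sqrt t\|z_j\|\le C\sqrt q$. Since $\bar x-e_i$ is not random, Lemma 2.2(a) bounds the second term by $C\beta(K)\sqrt{\log n}\le C\sqrt c$. With high probability these bounds hold for all $i$ and $j$.

For small $c$, the final vector $b$ is therefore a positive multiple of a vector within $1/40$ of $(S_0)_i$ in every entry. On that scale, the threshold in Step 3 lies between $0.05$ and $0.26$. The nonzero entries of $S_0$ have magnitude at least $1/2$, so Step 3 returns $\operatorname{sign}((S_0)_i)$. ∎

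### 2.4 Exact Recovery

As usual in exact recovery, we work with exact linear algebra and count a semidefinite program of polynomial size as a polynomial time step.

**Theorem 2.9.** *There are absolute constants $c,C>0$ and a randomized polynomial time algorithm, whose only inputs are $M_0$ and $p$, with the following property. Under Assumption 2.1, with probability at least $1-C/n$, its output $\hat S$ is equivalent to $S_0$.*

*On the same event, $\hat L=M_0(I-\hat S^\dagger\hat S)$ has range exactly $U$, and*
$$\|\hat L-L_0\|_F\le C\sqrt{\frac{p+r}{\rho n}}\ \|L_0\|_F.$$
*Once the rows of $\hat S$ are matched to those of $S_0$, the pair $(\hat L,M_0\hat S^\dagger)$ equals $(L_0,H)$ up to a substitution (3).*

*Proof.* Run Steps 1–3 independently $O(\log n)$ times, and keep the sign pattern that occurs most often up to order and signs of rows. By Proposition 2.8, it is correct with high probability. Then solve (4). That program commutes with signed permutations of the rows, so we may assume $\Theta=\operatorname{sign}(S_0)$.

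Lemma 2.2(b) gives $\big|\|(S_0)_i\|^2-t\big|\le\eta t$. Since $1/2\le|\xi|\le2$, we also have
$$\tfrac12\|(S_0)_i\|^2\le\|(S_0)_i\|_1\le2\|(S_0)_i\|^2.$$
Hence $\kappa\le5$ and $\alpha\le3/\sqrt t$. By Lemma 2.5 and (7), the left side of (10) is at most $C\sqrt c<1$. Proposition 2.4 now gives $\hat S=DS_0$.

It follows that $\hat L=L_0(I-S_0^\dagger S_0)$ and $M_0S_0^\dagger=H+L_0S_0^\dagger$. This is (3) with $B=\Sigma V^TS_0^\dagger$. Finally, the bound $\|ZZ^T-I\|\le\eta$, applied to each block, gives $\|V^TS_0^\dagger S_0\|\le2\eta<1$. This proves the error bound and shows that $\hat L$ has rank $r$. ∎

**Remark 2.10.** We do not claim that the number of columns in (6) is optimal. The lower bound on $|\xi|$ is essential to Step 3, so Gaussian values are not covered.

## 3 Conditions on the Mask and the Low Rank Matrix

### 3.1 Masks that satisfy the condition

Condition (7) is a weak form of the restricted infinity norm property of [7]. Let $\tilde H$ be the polar factor of $P_{U^\perp}H$, so that $I-\tilde H^T\tilde H=P_K$. Then $\beta(K)^2$ is the best constant in that property for $\tilde H$ over matrices with a *single* nonzero entry per column.

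Since $\dim K\le p\beta(K)^2$, condition (7) requires $\dim K\le cp/\log n$. Conversely, a uniformly random subspace $W\subset\mathbb R^p$ of dimension $k$ satisfies
$$\beta(W)^2\le C(k+\log n)/p \tag{19}$$
with high probability. This follows from concentration on the sphere [19] and a union bound.

**When $H$ is tall.** If $H$ is injective and its range meets $U$ only in $0$, then $K=\{0\}$. Condition (7) holds however ill conditioned $H$ may be.

**When $H$ is a blur.** In the video model of [7], $M_0=H(S_0+B_0)$ with $B_0$ of rank $r$, and $K=\ker H+\operatorname{Ran}(B_0)$. Take $p$ even and $H$ circulant with first row $(1,1,0,\dots,0)$. Its kernel is spanned by the alternating vector. If $\operatorname{Ran}(B_0)$ is uniformly random, the estimate (19) in the orthogonal complement of that vector gives $\beta(K)^2\le C(r+\log n)/p$.

**When $H$ is Gaussian.** For any fixed $U$, the space $K=\ker(P_{U^\perp}H)$ is uniformly random of dimension $\max(p+r-m,0)$. Conditioning on $H$ and using (19) gives the following.

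**Corollary 3.1.** *There are absolute constants $\rho_0,c',C'>0$ such that the following holds for large $p$. Let $H$ be an unknown $p\times p$ Gaussian matrix, and let $n=\lceil C'p^2\log p\rceil$. Let $L_0$ follow the right-side random orthogonal model with $r\le c'p/\log p$, and let $S_0$ be as in Assumption 2.1 with density $\rho_0$. If the three matrices are independent, then $S_0$ is recovered up to equivalence with high probability.*

### 3.2 Both incoherence conditions are needed

The constant $c$ in (V1) cannot be raised to $5$, even for a rank one matrix and unlimited computation.

**Proposition 3.2.** *Assume (6), and let $S_0$ be as in Assumption 2.1. For every estimator that sees only $M_0$ and $p$, there are an invertible mask $H$ and a fixed $L_0$ of rank one, with*
$$\beta(K)^2=1/p,\qquad\rho n\,\beta(V)^2\le5,$$
*for which the output is equivalent to $S_0$ with probability at most $2/p$.*

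*Proof.* Draw $X\in\mathbb R^{(p+1)\times n}$ from the same model as $S_0$. Let $B\in\mathbb R^{p\times(p+1)}$ have kernel spanned by the all-ones vector. For $i\le p+1$, form an instance as follows: $H$ is $B$ without column $i$, $S_0$ is $X$ without row $i$, and $L_0=B[:,i]\,X_i$. In each instance $H$ is invertible, $K$ is spanned by the all-ones vector, and $M_0=BX$.

As in Lemma 2.2(b), $\|XX^T/t-I\|\le1/5$ with high probability. The rows of $X$ are then linearly independent, so any output is correct for at most one of the $p+1$ instances. For some $i$, the success probability is therefore at most $1/(p+1)+C/n$.

With high probability $\|X_i\|^2\ge4t/5$, and then $\beta(V)^2=\|X_i\|_\infty^2/\|X_i\|^2\le5/t$. By averaging, some value of $X_i$ with this property has conditional success probability at most $2/p$. Fixing that value makes $L_0$ deterministic and leaves the law of $S_0$ unchanged. ∎

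At constant density, the logarithm in (7) cannot be removed, even if the mask is revealed.

**Proposition 3.3.** *Fix $\rho\le c$, take $\xi=\pm1$ and $L_0=0$, and let $n\to\infty$ subject to (6). There are masks with $\beta(K)^2=O(1/\log n)$ for which the success probability of every estimator tends to zero.*

*Proof.* Let $k=\lfloor\log n/(4\log(2/\rho))\rfloor$, and choose $H$ with kernel spanned by $e_1+\dots+e_k$. Then $\beta(K)^2=1/k$. An output is equivalent to at most $(2p)^p$ matrices with entries in $\{0,\pm1\}$. So the success probability is at most
$$(2p)^p\sum_M\ \max_{S:\,HS=M}\Pr(S_0=S).$$

A maximizing $S$ has no column that begins with $k$ ones, because replacing them by zeros preserves $HS$ and raises the probability. Different matrices $M$ have different maximizers. The sum is therefore at most
$$\big(1-(\rho/2)^k\big)^n\le\exp(-n^{3/4}).$$
Since $p\le\sqrt n$, the success probability tends to zero. ∎

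## Appendix

*Proof of Lemma 2.2.* (a) Condition on the support of $s_j$, and let $\sigma_j^2$ be the conditional second moment of $X_j$. In both (V1) and (V2), $\sigma_j^2\le\|x_j\|^2/t\le4/t$.

Conditionally, $X_j$ is a sum of independent symmetric terms, each bounded by twice its standard deviation, plus either a constant or an independent centered Gaussian. By Hoeffding's inequality [19], its conditional sub-Gaussian norm is at most $C\sigma_j$. This gives the tail bound. It also gives
$$\mathbb EX_j^{2k}\le k!\,C^k\,\mathbb E\sigma_j^{2k}\le k!\,C^k(4/t)^{k-1}\,\mathbb E\sigma_j^2.$$
Summing over $j$ proves the moment bound. That bound is the hypothesis of Bernstein's inequality for $\sum_jX_j^2$, which gives the last claim.

(b) We always have $\|s_j\|^2\le4p$. In case (V1), $\|v_j\|^2\le c/t$. In case (V2), $n\|v_j\|^2$ is a $\chi^2_r$ variable, which exceeds $Cq$ with probability at most $n^{-10}$ because $q\ge\log n$.

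For $ZZ^T$, apply (a) with $x_j=x$ and $u=4q$ at each point $x$ of a $1/4$-net of the unit sphere. Here $\sigma=1$, and the net has at most $9^q$ points. ∎

*Proof of Lemma 2.7.* (a) Write $x=(a,y)\in\mathbb R^p\times\mathbb R^r$. The odd moments of $\langle a,s_j\rangle$ vanish, and expanding the fourth power gives
$$\tau\bar f(x)=(\tau-3\rho)\sum_ia_i^4+3\rho\|a\|^4+6\rho\|a\|^2\|y\|^2+t\sum_j\mathbb E\langle y,v_j\rangle^4.$$
Differentiating at $e_i$ gives $\nabla\bar f(e_i)=4e_i$.

The forms $\sum_ia_i^4$, $\|a\|^4$, $\|a\|^2\|y\|^2$ and $\|y\|^4$ all have $\|\cdot\|_\diamond\le1$. In case (V2), the last term of the expansion equals $3\rho\|y\|^4$. In case (V1), it is represented by the positive semidefinite matrix
$$t\sum_jv_jv_j^T\otimes v_jv_j^T\preceq t\beta(V)^2\sum_jv_jv_j^T\otimes I\preceq cI. \tag{20}$$
Hence $\|\bar f-f_0\|_\diamond\le Cc$.

(b) Let $w_j=\operatorname{vec}(z_jz_j^T-I/n)$ and $\mathcal W=t\sum_jw_jw_j^T$. Then
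$$\tau f(x)=(x\otimes x)^T\mathcal W(x\otimes x)+2\rho\|x\|^2\,x^T(ZZ^T-I)x+\rho\|x\|^4.$$
On the event of Lemma 2.2(b), this gives $\|f-\bar f\|_\diamond\le\|\mathcal W-\mathbb E\mathcal W\|+2\rho\eta$.

We first bound $\|\mathbb E\mathcal W\|$. For a symmetric matrix $B$ with $\|B\|_F=1$, written in blocks,
$$\langle w_j,\operatorname{vec}B\rangle=\frac{s_j^TB_{11}s_j-\rho\operatorname{tr}B_{11}}t+\frac{2s_j^TB_{12}v_j}{\sqrt t}+\Big(v_j^TB_{22}v_j-\frac{\operatorname{tr}B_{22}}n\Big).$$
Apply $t\sum_j\mathbb E(\cdot)^2$ to each of the three terms.

- The first contributes at most $4$, because $\operatorname{Var}(s_j^TB_{11}s_j)\le\max(\rho\tau,2\rho^2)\le4\rho$.
- The second contributes $4\rho\|B_{12}\|_F^2\le4\rho$.
- The third contributes at most $2\rho$ in case (V2). In case (V1), $\operatorname{tr}B_{22}/n$ is the average of the numbers $v_j^TB_{22}v_j$. The contribution is then at most $t\sum_j(v_j^TB_{22}v_j)^2\le c$, by (20).

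Thus $\|\mathbb E\mathcal W\|\le C$.

Now set $w_j$ to zero whenever $\|z_j\|>\eta$. With high probability this does not change $\mathcal W$. By the Cauchy–Schwarz inequality, it changes $\mathbb E\mathcal W$ by at most $Cn^{-4}$. The truncated summands have norm at most $Cq^2/t\le Cc/\log n$. So (9), with $d=q^2$ and $u=10\log n$, gives $\|\mathcal W-\mathbb E\mathcal W\|\le C\sqrt c$ with high probability. Combining this with (a) proves (b).

(c) The $l$th coordinate of $\nabla f(x)$ is
$$\frac{4t}\tau\sum_j\langle x,z_j\rangle^3\langle e_l,z_j\rangle.$$
Use $a^6b^2\le a^8+b^8$ and Lemma 2.2(a) with $k=4$. The second moments of the summands then add up to at most $C/t$. By the same lemma, each summand is at most $C\log^2n/t$ in absolute value, except with probability $2n^{-10}$. Truncating at this level changes the mean of the sum by at most $Cn^{-4}$.

Except with probability $Cn^{-9}$, Bernstein's inequality now bounds the deviation of this coordinate by
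$$C\Big(\sqrt{\frac{\log n}t}+\frac{\log^3n}t\Big)\le C\sqrt{\frac{\log n}t},$$
where we used $t\ge q^2\log n\ge\log^5n$. A union bound over the $q$ coordinates gives
$$\|\nabla f(x)-\nabla\bar f(x)\|\le C\sqrt{\frac{q\log n}t}\le C\sqrt{c/q}.\qquad ∎$$
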